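# A Short Proof of the Convergence of Eigenspaces in Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Zwald and Blanchard showed that the leading $D$-dimensional eigenspace of Kernel-PCA is estimated at rate $n^{-1/2}$, with a constant that involves $D$ only through one spectral gap. We prove their theorem, with its constants, in about one page. The perturbation step compares two sums carrying the same weights. It needs neither an eigenvalue perturbation bound nor an extremal characterization of eigenspaces. The probabilistic step iterates one scalar estimate and does not call on the bounded difference inequality.

## 1 Introduction.

Kernel Principal Component Analysis (KPCA) [11] maps a sample into a Hilbert space and retains the span $\widehat S_D$ of the $D$ leading eigenvectors of the empirical covariance operator. We call such a span a $D$-eigenspace. The main result of Zwald and Blanchard [15, Theorem 4] bounds the distance from $\widehat S_D$ to the $D$-eigenspace $S_D$ of the true covariance operator. We ask how little is needed to prove it.

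The argument of [15] has two steps. The covariance operator is controlled as in [12], by the bounded difference inequality [7] and a second moment computation. The eigenspace is then controlled by a contour integral of resolvents, a Neumann series and the infinite-dimensional Hoffman–Wielandt inequality.

Shorter routes to the second step are known. One combines the Davis–Kahan argument [2] with an eigenvalue perturbation bound, as in [14]. The shortest we know is the variational argument of Vu and Lei [13], found in Hilbert space in Reiss and Wahl [10, (2.5) and (2.21)]. It passes through the excess reconstruction error of $\widehat S_D$. This quantity is bounded from below by a curvature lemma, and from above by Ky Fan's maximum principle and the Cauchy–Schwarz inequality.

The proof given here dispenses with the eigenvalue bound of the first route and with both lemmas of the second. The squared distance between the two projectors is a sum over two blocks of indices, and these blocks carry equal weight. Wherever the empirical eigenvalues lie, the separation lost on one block is gained on the other, so there is no need to locate them.

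This note therefore provides

- a proof of the perturbation bound from Parseval's identity and an inequality between two real numbers;
- a direct proof of the covariance bound, so that the whole theorem is obtained without quoting any result of perturbation theory or concentration of measure.

Section 2 states the covariance bound and recalls the classical way of using it. Section 3 states the perturbation bound and the main theorem. Section 4 compares the argument with earlier ones. The appendix contains the complete proof.

## 2 First result.

**Notation.** Let $X,X_1,\dots,X_n$ be independent and identically distributed in a measurable space $\mathcal X$. Let $k$ be a kernel with real reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi(x)=k(x,\cdot)$. As usual, $\varphi(X)$ is taken to be strongly measurable. With $u\otimes u$ denoting the operator $f\mapsto\langle u,f\rangle u$, set

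$$C=\mathbb E[\varphi(X)\otimes\varphi(X)],\qquad C_n=\frac1n\sum_{l=1}^n\varphi(X_l)\otimes\varphi(X_l).$$

Norms and inner products of operators are those of Hilbert–Schmidt. The positive eigenvalues of an operator are listed in nonincreasing order with multiplicity, followed by zeros if there are finitely many. In choosing a $D$-eigenspace, ties may be broken arbitrarily. We write $P_S$ for the orthogonal projector onto $S$, and $x_+=\max(x,0)$.

**A first bound.** The only probabilistic input is the following estimate, due to [12] and stated as Lemma 1 in [15]. We prove it by a different method in the appendix.

**Lemma 1** *Let $k(x,x)\le M$ for all $x$, and let $\xi>0$. Outside an event of probability at most $e^{-\xi}$,*

$$\|C_n-C\|\le\frac{2M}{\sqrt n}\left(1+\sqrt{\frac\xi2}\right).$$

Let $\delta_D$ be half the gap between the $D$-th and $(D+1)$-th eigenvalues of $C$. The classical way to continue is to assume $\|C_n-C\|\le\delta_D$. Weyl's inequality then keeps the first $D$ eigenvalues of each operator at distance at least $\delta_D$ from the remaining eigenvalues of the other. The Davis–Kahan argument turns this separation into $\|P_{S_D}-P_{\widehat S_D}\|\le\|C_n-C\|/\delta_D$. We shall not use this route, because both the smallness assumption and Weyl's inequality can be dropped from it.

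## 3 Improved Result.

The deterministic statement treats the two operators symmetrically.

**Theorem 2** *Let $A,A'$ be symmetric nonnegative Hilbert–Schmidt operators on $\mathcal H$, with eigenvalues $(\lambda_i)$ and $(\mu_j)$. Let $P,Q$ be the orthogonal projectors onto $D$-eigenspaces of $A,A'$, and put $\delta=\frac12(\lambda_D-\lambda_{D+1})$ and $\delta'=\frac12(\mu_D-\mu_{D+1})$. Then*

$$(\delta+\delta')\,\|P-Q\|\le\|A-A'\|. \tag{1}$$

*Moreover, every $f$ in the range of $Q$ satisfies*

$$\|f-Pf\|^2\le\tfrac12\|P-Q\|^2\,\|f\|^2. \tag{2}$$

Since $\delta'\ge0$, inequality (1) contains Theorem 3 of [15], without the hypothesis $\|A-A'\|<\delta/2$ made there. The main theorem follows.

**Theorem 3** *Let $k(x,x)\le M$ for all $x$, and let $\xi>0$. Suppose that the eigenvalues $(\lambda_i)$ of $C$ satisfy $\delta_D=\frac12(\lambda_D-\lambda_{D+1})>0$, and define*

$$B_D=\frac{2M}{\delta_D}\left(1+\sqrt{\frac\xi2}\right).$$

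*For every $n\ge1$ there is an event of probability at least $1-e^{-\xi}$ on which*

$$\big\|P_{S_D}-P_{\widehat S_D}\big\|\le\frac{B_D}{\sqrt n}. \tag{3}$$

*If $n\ge B_D^2$, then on the same event*

$$\widehat S_D\subset\left\{g+h:\ g\in S_D,\ h\in S_D^\perp,\ \|h\|\le B_D\,n^{-1/2}\|g\|\right\}. \tag{4}$$

This contains Theorem 4 of [15]. There the nonzero eigenvalues are taken to be simple, (3) is asserted for $n\ge B_D^2$, and (4) has $2B_D$ in place of $B_D$.

The absence of a smallness hypothesis in Theorem 2 is useful here. When $n\ge B_D^2$, Lemma 1 guarantees only $\|C_n-C\|\le\delta_D$, whereas the perturbation theorem of [15] requires $\|C_n-C\|<\delta_D/2$. The proof printed in [15] thus covers $n>4B_D^2$. The present one covers the whole stated range.

**Comment about the Centered Case.** Let $m$ and $m_n$ be the true and empirical means of $\varphi(X)$, and put $\overline C=C-m\otimes m$ and $\overline C_n=C_n-m_n\otimes m_n$. The proof of Lemma 1 applies to any bounded feature map, in particular to $(\varphi,\sqrt M)\in\mathcal H\oplus\mathbb R$, with $2M$ in place of $M$. It then bounds

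$$\Delta=\big(\|C_n-C\|^2+2M\|m_n-m\|^2\big)^{1/2}.$$

We have $\|\overline C_n-\overline C\|\le\|C_n-C\|+2\sqrt M\,\|m_n-m\|\le\sqrt3\,\Delta$. Theorem 3 therefore holds for centered KPCA with $2\sqrt3\,B_D$ in place of $B_D$, the gap being that of $\overline C$.

## 4 Conclusion and Discussion

Beyond elementary calculus and probability, the proof uses only the existence of orthonormal eigenbases, Parseval's identity and the Cauchy–Schwarz inequality. The table lists the intermediate results behind each proof of the perturbation bound.

| Proof | Intermediate results |
|---|---|
| Contour integral [15] | Integral formula for projectors, resolvent expansion, Hoffman–Wielandt inequality |
| Davis–Kahan route [2, 14] | Expansion in two eigenbases, then Weyl's or Hoffman–Wielandt's inequality |
| Variational route [13, 10] | Expansion of the excess reconstruction error, curvature lemma, Ky Fan's principle |
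| This note | Expansion in two eigenbases |

The variational proof is already short, and the gain over it lies more in prerequisites than in lines. It also needs no smallness hypothesis, and its curvature lemma applied to both operators yields (1). Our claim therefore concerns the proof of (1), and not the inequality itself. On the probabilistic side, the bounded difference route consists of Hoeffding's lemma, a Doob martingale, an exponential moment iteration and a separate bound on $\mathbb E\|C_n-C\|$. We keep only the first and third of these.

The ingredients have earlier sources. Writing $\|A-A'\|^2$ as a sum against doubly stochastic weights is the opening step of Hoffman and Wielandt [4]. The underlying identity for matrix entries is standard in eigenspace perturbation (see e.g. [5, (4.10)]), as is the equality of the two block weights (see e.g. [13, (2.6)]). The two separations $\lambda_D-\mu_{D+1}$ and $\mu_D-\lambda_{D+1}$ occur, through their maximum, in Lutzeyer and Walden [6, Theorem 3]. The step we have not found in earlier work is to keep both blocks and use only the sum of the two separations.

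In Lemma 1, following a smooth function of the norm one summand at a time is in the manner of Pinelis [8]. Reducing a vector tail bound to a scalar one by a deterministic inequality is an idea of Rakhlin and Sridharan [9]. Square-root potentials like ours are familiar from online linear optimization [1].

Finally, (1) cannot be improved by a constant factor: equality holds for $A=P$ and $A'=Q$, whatever the rank-$D$ projectors $P$ and $Q$. We make no such claim for the probabilistic bound (3). Sharper estimates under further assumptions are given in [5, 10].

## A Appendix: proofs.

**Proof of Lemma 1.** We use Hoeffding's lemma [3]: if $|U|\le1$, then $\mathbb E e^{t(U-\mathbb EU)}\le e^{t^2/2}$. Indeed, the logarithm of the left side vanishes at $t=0$ together with its derivative. Its second derivative is the variance of $U$ under the law reweighted by $e^{tU}$, which is at most $1$.

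By scaling, take $M=1$. Put $Y=\varphi(X)\otimes\varphi(X)$ and $Z=Y-C$. Since $\|Y\|\le1$, $\|C\|\le1$ and $\langle Y,C\rangle=\langle\varphi(X),C\varphi(X)\rangle\ge0$, we have $\|Z\|^2\le2$.

Let $F(T)=\sqrt{n+\|T\|^2}$. For a fixed operator $T$, the tangent bound $\sqrt{a^2+u}\le a+u/(2a)$ with $a=F(T)\ge\sqrt n$ gives

$$F(T+Z)\le F(T)+\frac{\langle T,Z\rangle}{F(T)}+\frac1{\sqrt n}.$$

The middle term is $U-\mathbb EU$ with $U=\langle T,Y\rangle/F(T)\in[-1,1]$. Hence, for $t>0$,

$$\mathbb E\,e^{tF(T+Z)}\le e^{tF(T)}\,e^{t/\sqrt n+t^2/2}.$$

Now $n(C_n-C)$ is a sum of $n$ independent copies of $Z$. Integrating them out one at a time, and using $\|T\|\le F(T)$ and $F(0)=\sqrt n$, we get

$$\mathbb E\,e^{tn\|C_n-C\|}\le e^{2t\sqrt n+nt^2/2}.$$

By Markov's inequality with $t=\sqrt{2\xi/n}$, the event $n\|C_n-C\|>2\sqrt n+\sqrt{2n\xi}$ has probability at most $e^{-\xi}$. $\qquad\square$

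**Proof of Theorem 2.** Take orthonormal bases $(\phi_i)$ and $(\psi_j)$ of $\mathcal H$ with $A\phi_i=\lambda_i\phi_i$ and $A'\psi_j=\mu_j\psi_j$, whose first $D$ vectors span the ranges of $P$ and $Q$. The notation $i>D$ or $j>D$ covers all other basis vectors, including those of the null spaces.

Put $w_{ij}=\langle\phi_i,\psi_j\rangle^2$. Every row and every column of $(w_{ij})$ sums to $1$, so

$$\sum_{i\le D<j}w_{ij}\;=\;D-\sum_{i,j\le D}w_{ij}\;=\;\sum_{j\le D<i}w_{ij}\;=:\;s.$$

Since $\langle\phi_i,(A-A')\psi_j\rangle=(\lambda_i-\mu_j)\langle\phi_i,\psi_j\rangle$, Parseval's identity gives

$$\|A-A'\|^2=\sum_{i,j}(\lambda_i-\mu_j)^2\,w_{ij}.$$

The same formula for $P$ and $Q$, whose eigenvalues are $1$ and $0$, reads $\|P-Q\|^2=2s$.

On the block $i\le D<j$ we have $\lambda_i-\mu_j\ge x:=\lambda_D-\mu_{D+1}$. On the block $j\le D<i$ we have $\mu_j-\lambda_i\ge y:=\mu_D-\lambda_{D+1}$. As $x+y=2(\delta+\delta')\ge0$,

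$$\|A-A'\|^2\ \ge\ (x_+^2+y_+^2)\,s\ \ge\ \tfrac12(x+y)^2s\ =\ (\delta+\delta')^2\,\|P-Q\|^2 .$$

This is (1). For (2), write $f=\sum_{j\le D}c_j\psi_j$. By the Cauchy–Schwarz inequality,

$$\|f-Pf\|^2=\sum_{i>D}\Big(\sum_{j\le D}c_j\langle\phi_i,\psi_j\rangle\Big)^2\le s\,\|f\|^2.\qquad\square$$

**Proof of Theorem 3.** Put $\varepsilon=B_D/\sqrt n$. By Lemma 1, $\|C_n-C\|\le\delta_D\,\varepsilon$ with probability at least $1-e^{-\xi}$. On this event, (1) applied to $A=C$ and $A'=C_n$ gives (3).

Suppose also that $\varepsilon\le1$, and split $f\in\widehat S_D$ as $g+h$ with $g\in S_D$ and $h\in S_D^\perp$. By (2) and (3),

$$2\|h\|^2\le\varepsilon^2\big(\|g\|^2+\|h\|^2\big)\le\varepsilon^2\|g\|^2+\|h\|^2 .$$

Thus $\|h\|\le\varepsilon\|g\|$, which is (4). $\qquad\square$
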